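# Arbitrary staircases in one shot multi link measurement compression with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove matching one shot lower and upper bounds for a family of instances of the centralised multi link measurement compression problem of Chakraborty, Padakandla and Sen. We work in the feedback case, with an independent classical public coin on each of two links, and with error at most $10^{-3}$. The optimal rate regions need not be pentagons, or even close to convex. After a translation, and within any polynomially bounded range of rates, every monotone staircase occurs up to logarithmic terms.

Our instances consist of a GHZ state on about $n$ qubits per party and a rank one measurement. Their iid sum rate and their single link cost are logarithmic in $n$, but their one shot sum rate lies between $n$ and $2n$, up to logarithmic terms. Instances with the same size parameters have identical information spectra. On one of them the previously known one shot corner point is essentially optimal. The lower bound allows arbitrary decoders and coins of any size. It rests on a list recovery lemma for functions that read their input progressively.

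## 1 Introduction

The record of a quantum measurement contains two kinds of randomness. Some of it is correlated with the measured system and the rest is noise. A sender who shares a public coin with the receiver need only transmit the first kind. Winter [20] turned this observation into the *measurement compression* problem and found its optimal rates in the asymptotic iid setting.

Wilde et al. [19] added side information. Alice, Bob and a reference share a pure state $\rho^{ABR}$, Alice measures $A$, and Bob learns the outcome $X$ from $I(X:BR)-I(X:B)$ bits per copy. Anshu, Jain and Warsi [1] gave a protocol for a single copy. One shot converse bounds for this point to point problem appear in [1, 12].

Chakraborty, Padakandla and Sen [5] introduced the *centralised multi link* version, in which the measurement has two outcomes $X$ and $Y$. Alice is joined to Bob by two *links*. Each link consists of a noiseless channel and its own public coin, and either link may fail. Bob must recover $X$ from the first link, $Y$ from the second, and a correctly correlated pair from both. We consider the feedback case, in which Alice keeps a copy of the outcomes, and we do not charge for the coins.

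In the iid setting, [5] achieves the pentagon
$$
\begin{aligned}
R_X&>I(X:BR)-I(X:B),\\
R_Y&>I(Y:BR)-I(Y:B),\\
R_X+R_Y&>I(XY:BR)+I(X:Y)-I(X:B)-I(Y:B).
\end{aligned}\tag{1}
$$
In the one shot setting it achieves a union of regions obtained by rate splitting. Up to $O(\log \epsilon^{-1})$ terms, the first of these has its corner at
$$
\big(\,I_{\max}^\epsilon(X:BR)-I_H^\epsilon(X:B),\;\; I_{\max}^\epsilon(Y:XBR)-I_H^\epsilon(Y:B)\,\big).\tag{2}
$$
Two questions remain.

1. How far can these one shot rates be lowered? No converse is proved in [5]. Later work on related problems [3, 11] also concentrates on inner bounds.

2. What is the shape of the optimal one shot region? Rate splitting was used to avoid the simultaneous smoothing problem. Cheng, Gao and Berta [6] and Sen [15] have since obtained polyhedral covering bounds directly. For classical broadcast channel simulation without side information, Cao et al. [4] give one shot inner and outer bounds with one inequality per set of receivers. One might therefore expect a one shot version of (1), with suitable smooth quantities on the right, to be tight.

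We answer both questions on a family of instances, and show that the expectation in the second is false. Let $\mathcal R^\epsilon\subseteq\mathbb Z_{\ge0}^2$ be the set of rate pairs achievable with error $\epsilon$ (Definition 7). Fix integers $L\ge n\ge1$. A *profile* is a nonincreasing function $e:\mathbb Z_{\ge0}\to\{0,\dots,L-n\}$ with $e(r)=0$ for all $r\ge n$.

**Theorem 1 (One shot rate region).** *Let $e_X,e_Y$ be any two profiles, let $N=1024L^3$, and define*
$$
\mathcal A:=\{(r_X,r_Y)\in\mathbb Z_{\ge0}^2:\ r_X+r_Y\ge n+e_X(r_X)+e_Y(r_Y)\}.
$$
*There is an instance, consisting of a GHZ state of local dimension $N2^n$ and a rank one POVM, such that the following hold for every $0<\epsilon\le10^{-3}$, with $\Delta:=\lceil5\log(L/\epsilon)\rceil+23$.*

1. *If $(R_X,R_Y)\in\mathcal R^\epsilon$, then $(R_X+\Delta,R_Y+\Delta)\in\mathcal A$.*
2. *If $(r_X,r_Y)\in\mathcal A$, then $(r_X+\Delta,r_Y+\Delta)\in\mathcal R^\epsilon$. The protocol is agnostic to which links are working.*
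3. *Over a single link, $X$ alone or $Y$ alone can be compressed exactly with no communication. The pair $(X,Y)$ can be compressed over a single link with $2\Delta$ bits and error $\epsilon$.*

For $L$ polynomial in $n$, each party holds $n+O(\log n)$ qubits and $\Delta=O(\log(n/\epsilon))$. Part 3 shows that the cost, which is at least $n-2\Delta$, comes from having two links. We draw three corollaries, each for $0<\epsilon\le10^{-3}$.

**Corollary 2 (Every staircase occurs).** *Let $n$ be even and $L\ge3n/2$. Let $\mathcal U\subseteq\mathbb Z_{\ge0}^2$ be any upward closed set containing $(n/2,0)$ and $(0,n/2)$. There are profiles for which $\mathcal A$ and $(n/2,n/2)+\mathcal U$ contain exactly the same pairs with $r_X+r_Y<L$.*

Say that $\mathcal C\subseteq\mathbb R^2$ *approximates* $\mathcal R^\epsilon$ within an integer $c\ge0$ if $\mathcal R^\epsilon+(c,c)\subseteq\mathcal C$ and $(\mathcal C\cap\mathbb Z^2)+(c,c)\subseteq\mathcal R^\epsilon$.

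**Corollary 3 (No description by few convex sets).** *Let $J\ge1$, let $n$ be a multiple of $4J$, and let $L=2n$. For one of the instances, a union of $J$ convex sets can approximate $\mathcal R^\epsilon$ within $c$ only if $c\ge n/(8J)-\Delta$.*

The case $J=1$ rules out every system of linear inequalities in the two rates, whatever quantities appear on the right hand sides.

The next corollary concerns the *information spectra* of an instance. By these we mean the distributions of the five log likelihood ratios whose means appear in (1). They are defined in Section 5.

**Corollary 4 (How far the known bound can be improved).** *Fix $n$ and $L$. All the instances of Theorem 1 have the same information spectra. For all of them, the iid region (1) is $R_X,R_Y>0$, $R_X+R_Y>\log N$, and the corner (2) is at most $(n,n+\log N)$. Moreover:*

1. *For one instance, every pair in $\mathcal R^\epsilon$ with $R_X+R_Y<L-2\Delta$ has $R_X,R_Y\ge n-\Delta$.*
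2. *For another, every pair with $R_X,R_Y\ge\Delta$ and $R_X+R_Y\ge n+2\Delta$ lies in $\mathcal R^\epsilon$.*

So in this range of rates, no generally valid inner bound that depends only on the information spectra can improve on (2) for these instances by more than logarithmic terms. This holds even though their iid sum rate is exponentially smaller. No outer bound of that kind can match (2) either.

We make no claim about the non-feedback case or about links that carry entanglement. The constant $10^{-3}$ is not optimised, and our measurements are obtained by the probabilistic method.

### 1.1 The Cost of Independent Coins

We first describe the simplest case informally. The outcomes are essentially two independent $n$ bit strings $x$ and $y$. After the measurement, Bob and the reference share a superposition of two branches. In one branch both hold $x$, and in the other both hold $y$.

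The transcript of a good protocol cannot reveal the branch, since that would destroy the superposition. Each decoder must therefore work in both branches for the same transcript.

In the branch where Bob holds $y$, the first link determines $x$ from $y$. So each value of the first coin is compatible with at most $2^{n+R_X}$ pairs $(x,y)$. The other branch gives the same conclusion for the second coin. The coins are independent, so together they leave about $2^{R_X+R_Y}$ pairs. At least $2^n$ pairs are needed, because Bob's string is uniform and independent of the coins. Hence $R_X+R_Y\gtrsim n$.

It is known that coherently superposing different amounts of a shared resource costs communication. This is the *entanglement spread* obstruction of Hayden and Winter [9] and Harrow and Lo [8], which Bennett et al. [2] applied to channel simulation. In our instances the total amount of side information is the same in every branch. Only its division between the two links varies.

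### 1.2 Digests and List Recovery

To shape the region, we give Bob short digests of $x$ or $y$ in place of the strings themselves. For a profile $e$ and $0\le j\le n$, put
$$\lambda(j):=j+e(n-j).$$
Then $\lambda$ is strictly increasing, $\lambda(0)=0$ and $\lambda(n)\le L$.

**Definition 5 (Digest).** A map $h:\{0,1\}^L\to\{0,1\}^n$ is a *digest with profile $e$* if, for each $j\in[n]$, the following hold. The $j$th output bit depends only on the first $\lambda(j)$ input bits, and it is balanced for every fixed value of the first $\lambda(j-1)$ input bits.

A link that carries $r<n$ bits has to draw $n-r$ bits of help from the digest of the *other* outcome. It can do so by correlating its coin with the $n-r+e(r)$ input bits on which the first $n-r$ output bits depend. The excess $e(r)$ is then charged to the sum rate. The next lemma is used to show that no strategy avoids this charge.

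**Lemma 6 (List recovery for digests).** *Let $D=512L^3$. For every profile $e$ there are digests $h_1,\dots,h_D$ with profile $e$ that have the following property. Let $r\ge0$ be an integer, and let $\mathcal L_1,\dots,\mathcal L_D\subseteq\{0,1\}^n$ have average size $\ell\le2^{r-2}$. Then*
$$
\big|\{y:\ h_d(y)\in\mathcal L_d\text{ for at least half of the }d\in[D]\}\big|\le8Dn^2\,\ell\,2^{L-n-e(r)}.
$$

List recovery is a known way of viewing extractors [16]. The union bound in our proof is of the kind used for random extractors [13], and the prefix structure resembles that of tree codes [14]. What we add is control of all list sizes at once, according to a prescribed profile.

Our protocol is a coherent form of random binning [21]. Arbitrary or non-convex profiles are known for quite different objects in algorithmic information theory [7, 17].

### 1.3 Organisation

Section 2 defines the problem and collects three standard facts. Section 3 proves Lemma 6, constructs the instance, and reduces any protocol for it to a classical statement. Section 4 proves Theorem 1 and Corollaries 2 and 3. Section 5 evaluates the iid and one shot quantities and proves Corollary 4.

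## 2 Preliminaries

### 2.1 Notation and the Model

Logarithms are to base 2. The distance between two states, or two distributions, is $\frac12\|\cdot\|_1$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

An *instance* is a pure state $\rho^{ABR}$ together with a POVM $\{\Lambda_{X,Y}\}$ on $A$. Its *target state* is
$$
\sigma^{XYBR}:=\sum_{X,Y}|X,Y\rangle\langle X,Y|\otimes\operatorname{Tr}_A[\Lambda_{X,Y}\,\rho].
$$

**Definition 7 (Protocol).** A protocol with rates $(R_X,R_Y)\in\mathbb Z_{\ge0}^2$ consists of the following.

1. Two independent public coins $k_X,k_Y$, with arbitrary finite distributions.
2. An instrument on $A$, depending on both coins. It outputs messages $m_X\in\{0,1\}^{R_X}$ and $m_Y\in\{0,1\}^{R_Y}$, and Alice's copies $X,Y$ of the outcomes.
3. Three decoders, which are instruments from $B$ to $B$. The first depends on $(k_X,m_X)$ and outputs $\hat X$. The second depends on $(k_Y,m_Y)$ and outputs $\hat Y$. The third depends on all four variables and outputs $(\hat X,\hat Y)$.

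The protocol has *error* $\epsilon$ if the three resulting states, on $X\hat XBR$, $Y\hat YBR$ and $XY\hat X\hat YBR$, are within distance $\epsilon$ of the corresponding marginals of $\sigma$ extended by $\hat X=X$ and $\hat Y=Y$. It is *agnostic* if the third decoder just runs the first two in succession.

A single link protocol is defined in the same way, with one coin, one message and one decoder.

**Remark 8.** Our lower bound does not assume that the protocol is agnostic. The multi link formulation in [5] also keeps the post measurement register $A$ in the target. This makes no difference here. For a rank one POVM, that register is in a pure state determined by $(X,Y)$, which Alice can prepare herself.

### 2.2 Some Useful Facts

The first two facts can be found in [18].

**Fact 9.** $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)^2}$.

**Fact 10 (Gentle measurement).** If $\Pi$ is a projector and $\operatorname{Tr}[\Pi\rho]\ge1-\eta$, then $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt\eta$.

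**Fact 11 (Hoeffding [10]).** Suppose that $q$ random variables are divided into independent groups. Suppose each group is a sample without replacement from a finite population of mean zero contained in $[-\frac12,\frac12]$. Then for $a>0$, their sum is at least $qa$ with probability at most $\exp(-2qa^2)$.

For Fact 11, Theorem 4 of [10] bounds the moment generating function of each group by that of sampling with replacement. The usual proof for independent variables then applies.

## 3 Technical Tools

### 3.1 A List Recovery Lemma

For a digest $h$, write $h^{(j)}(u)$ for its first $j$ output bits, where $u$ is any input prefix of length at least $\lambda(j)$.

**Lemma 12 (Digests are flat).** *If $y$ is uniform, then $h(y)$ is uniform. Conditioned on $h(y)$, the first $\lambda(j)$ bits of $y$ are uniform on a set of size $2^{\lambda(j)-j}$.*

*Proof.* Given the first $\lambda(i-1)$ input bits, the $i$th output bit is uniform. By induction, $h^{(j)}(y)$ is uniform, and the last $n-j$ output bits are uniform and independent of the first $\lambda(j)$ input bits. So conditioning the prefix on $h(y)$ is the same as conditioning it on $h^{(j)}(y)$. ∎

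*Proof of Lemma 6.* For each $d\in[D]$, each $j\in[n]$ and each prefix of length $\lambda(j-1)$, let the $j$th output bit of $h_d$ be a uniformly random balanced function of the next $\lambda(j)-\lambda(j-1)$ input bits. All these choices are independent. Put $\zeta:=1/(4n)$.

Consider a family $F=(F_d)_{d\in[D]}$ of functions $F_d:\{0,1\}^j\to[0,1]$. For $c\in\{0,1\}^{j-1}$ put $\bar F_d(c):=\frac12(F_d(c0)+F_d(c1))$. Define the weight of $F$, and its increment at $u\in\{0,1\}^{\lambda(j)}$, by
$$
w(F):=\frac1D\sum_{d}\sum_{c\in\{0,1\}^j}F_d(c),\qquad
\partial F(u):=\frac1D\sum_d\Big[F_d\big(h_d^{(j)}(u)\big)-\bar F_d\big(h_d^{(j-1)}(u)\big)\Big].
$$

**Claim 13.** *With positive probability, for every $j$ and every $F$, at most $2Dw(F)/\zeta$ prefixes $u$ satisfy $\partial F(u)\ge\zeta$.*

*Proof of the claim.* Round the values of $F$ down to multiples of $\zeta/2$, and call the result $F'$. Then $\partial F'\ge\partial F-\zeta/2$. The number $q:=2Dw(F')/\zeta$ is an integer and is at most $2Dw(F)/\zeta$.

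If $q=0$, then $\partial F'=0$ and no prefix has $\partial F(u)\ge\zeta$. It therefore suffices to show, for every rounded family with $q\ge1$, that fewer than $q$ prefixes have $\partial F'(u)\ge\zeta/2$.

Fix $j$, a rounded family $F'$ with parameter $q$, and a set $U$ of $q$ prefixes. Condition on the choices made for the first $j-1$ output bits. Then $D\sum_{u\in U}\partial F'(u)$ is a sum of $Dq$ terms. Group these terms by $d$ and by the first $\lambda(j-1)$ bits of $u$.

The groups are independent. Each is a sample without replacement from a population in which half the values equal $\frac12(F'_d(c0)-F'_d(c1))$, for a fixed $c$, and the other half equal its negative. By Fact 11, the sum reaches $Dq\zeta/2$ with probability at most
$$
\exp(-Dq\zeta^2/2)=\exp\big(-Dq/(32n^2)\big)\le\exp(-16Lq).
$$

A rounded family is specified by a multiset of $q$ elements of $[D]\times\{0,1\}^j$. So there are at most $(D2^n)^q$ choices of $F'$, and at most $2^{Lq}$ choices of $U$. Since $D\,2^{n+L}\exp(-16L)\le1/(4L)$, the total failure probability is at most $n\sum_{q\ge1}(4L)^{-q}\le1/3$. ∎

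Fix digests that satisfy the claim. Call $y$ *caught* if $h_d(y)\in\mathcal L_d$ for at least half of the $d$.

Suppose first that $r\ge n$. By Lemma 12, exactly $D\ell2^{L-n}$ pairs $(y,d)$ have $h_d(y)\in\mathcal L_d$. So at most $2\ell2^{L-n}$ strings are caught, which is enough because $e(r)=0$.

Now suppose that $r<n$. For $c\in\{0,1\}^j$, let $F_d^j(c)$ be the fraction of the $2^{n-j}$ extensions of $c$ that lie in $\mathcal L_d$. Then $\bar F_d^j=F_d^{j-1}$ and $w(F^j)=\ell2^{j-n}$. Put
$$
\Phi_j(y):=\frac1D\sum_dF_d^j\big(h_d^{(j)}(y)\big).
$$
Every $y$ has $\Phi_{n-r}(y)\le\ell2^{-r}\le1/4$, and a caught $y$ has $\Phi_n(y)\ge1/2$. So for a caught $y$ there is some $j$ with $n-r<j\le n$ and $\Phi_j(y)-\Phi_{j-1}(y)\ge\zeta$.

This difference is the value of $\partial F^j$ at the first $\lambda(j)$ bits of $y$. By the claim, the number of caught strings is at most
$$
\sum_{j=n-r+1}^n8Dn\,\ell2^{j-n}\cdot2^{L-\lambda(j)}
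=8Dn\,\ell\sum_{j=n-r+1}^n2^{L-n-e(n-j)}
\le8Dn^2\,\ell\,2^{L-n-e(r)}.
$$
The last step uses $n-j<r$ and the monotonicity of $e$. ∎

### 3.2 The Instance

Apply Lemma 6 twice. Let $h_1,\dots,h_D$ have profile $e_X$, and let $g_1,\dots,g_D$ have profile $e_Y$. Note that $N=2D$. For $z=(x,y)\in\{0,1\}^L\times\{0,1\}^L$ and a *branch* $s\in[N]$, define
$$
v_s(z):=\begin{cases}g_s(x),&s\le D,\\ h_{s-D}(y),&s>D.\end{cases}
$$
By Lemma 12, each $v\in\{0,1\}^n$ has exactly $2^{2L-n}$ preimages under $v_s$.

The shared state is
$$
|\rho\rangle:=\frac1{\sqrt{N2^n}}\sum_{s,v}|s,v\rangle^A|s,v\rangle^B|s,v\rangle^R.
$$
The outcomes are $X=(x,\alpha)$ and $Y=(y,\beta)$, with $\alpha,\beta\in\mathbb Z_N$. Let $\omega$ be a primitive $N$th root of unity, and put
$$
|w_{z,\theta}\rangle:=\frac1{\sqrt N}\sum_s\omega^{s\theta}|s,v_s(z)\rangle,\qquad
\Lambda_{X,Y}:=\frac{2^{n-2L}}N\,|w_{z,\alpha+\beta}\rangle\langle w_{z,\alpha+\beta}|.
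$$
Summing $\Lambda_{X,Y}$ over $\alpha$ and $\beta$ gives $2^{n-2L}\sum_s|s,v_s(z)\rangle\langle s,v_s(z)|$. Summing this over $z$ gives the identity, so $\Lambda$ is a POVM.

Its outcome $(x,\alpha,y,\beta)$ is uniform. With $\theta=\alpha+\beta$, it leaves $BR$ in the pure state
$$
|\varphi_{z,\theta}\rangle:=\frac1{\sqrt N}\sum_s\omega^{-s\theta}|s,v_s(z)\rangle^B|s,v_s(z)\rangle^R.\tag{3}
$$

### 3.3 Reduction to a Classical Statement

Fix a protocol for this instance with error $\epsilon$. Its *transcript* is $t=(k_X,k_Y,m_X,m_Y,X,Y)$, where $X$ and $Y$ are Alice's copies. Let $\pi$ be the distribution of $t$.

Let $P(t,s,v)$ be the joint distribution of $t$ and the result of measuring $R$ in the standard basis. Nobody acts on $R$, so $P$ does not depend on which decoder is used. Under $P$, the pair $(s,v)$ is uniform and independent of the coins.

We compare $P$ with
$$
Q(t,s,v):=\pi(t)\cdot\frac1N\cdot\mathbf 1[v=v_s(z)],
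$$
under which the branch is independent of the entire transcript.

**Lemma 14 (The transcript hides the branch).**

1. *Under $\pi$, the distribution of $z$ is within distance $\epsilon$ of uniform.*
2. *$P$ and $Q$ are within distance $\sqrt\epsilon$.*
3. *There is a function $f_X$ such that $f_X(k_X,m_X,s,v)=x$ with $Q$-probability at least $1-\epsilon-\sqrt\epsilon$. There is a corresponding function $f_Y$ for $y$.*

*Proof.* Part 1 follows from the error condition by taking a marginal.

For part 2, let $\tau_t$ be the final state of $BR$, given $t$, when both links work. The projector $\sum_{X,Y}|X,Y\rangle\langle X,Y|\otimes\varphi_{z,\theta}$ accepts the target with certainty. Therefore
$$
\sum_t\pi(t)\,\langle\varphi_{z,\theta}|\tau_t|\varphi_{z,\theta}\rangle\ge1-\epsilon.
$$
Measuring $R$ maps $\tau_t$ to $P(\cdot|t)$ and maps $\varphi_{z,\theta}$ to $Q(\cdot|t)$. By Fact 9, these two distributions are within distance $\sqrt{1-\langle\varphi_{z,\theta}|\tau_t|\varphi_{z,\theta}\rangle}$. Average over $t$ and use the concavity of the square root.

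For part 3, consider the state of $BR$ given $t$, before Bob acts. It is supported on the span of the vectors $|s,v\rangle|s,v\rangle$. Its marginal on $B$ is therefore $\sum_{s,v}P(s,v|t)|s,v\rangle\langle s,v|$. So the output of the first decoder is distributed as a randomised function of $(k_X,m_X,s,v)$, and it is correct with $P$-probability at least $1-\epsilon$. Fix the randomness of this function to its best value and apply part 2. The second decoder is treated in the same way. ∎

## 4 The One Shot Multi Link Rate Region

### 4.1 The Lower Bound

**Proposition 15.** *Every protocol for the instance with error $\epsilon\le10^{-3}$ satisfies*
$$
R_X+R_Y\ge n+e_X(R_X+7)+e_Y(R_Y+7)-10\log L-29.
$$

*Proof.* Probabilities refer to $Q$ unless stated otherwise. Write $k=(k_X,k_Y)$.

**The coins leave the outcome uncertain.** Define the events
$$
E:\ \pi(z|k)\le2^{1-n},\qquad E_X:\ \pi(x|k_X)\le2^{1-n},\qquad E_Y:\ \pi(y|k_Y)\le2^{1-n}.
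$$
Let $\mathcal H$ be the set of triples $(k,s,v)$ with $Q(v|k,s)>2^{1-n}$. The distributions $P$ and $Q$ have the same marginal on $(k,s)$, and $P(v|k,s)=2^{-n}$. Hence $P(\mathcal H)\le Q(\mathcal H)/2$, and Lemma 14 gives $Q(\mathcal H)\le2\sqrt\epsilon$.

If $E$ fails, then $(k,s,v_s(z))\in\mathcal H$ for every $s$. So $\Pr[E^c]\le2\sqrt\epsilon$.

Now repeat the argument with $k_X$ in place of $k$. If $E_X$ fails, then $(k_X,s,v_s(z))$ lies in the corresponding set for every $s\le D$. The event $s\le D$ has probability $1/2$ and is independent of $t$. So $\Pr[E_X^c]\le4\sqrt\epsilon$. Using the branches $s>D$ gives $\Pr[E_Y^c]\le4\sqrt\epsilon$.

**Each coin confines the outcome to a small set.** For each $k_X$ and $x$, define the lists
$$
\mathcal L_d(k_X,x):=\{v:\ f_X(k_X,m,D+d,v)=x\text{ for some }m\in\{0,1\}^{R_X}\},\qquad d\in[D].
$$
Let $\ell(k_X,x)$ be their average size. For fixed $d$, each $v$ belongs to the lists of at most $2^{R_X}$ strings $x$. Therefore
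$$
\sum_x\ell(k_X,x)\le2^{n+R_X}.\tag{4}
$$
Let $G_X(k_X)$ be the set of pairs $(x,y)$ that satisfy both of the following:

(a) $\ell(k_X,x)\le2^{R_X+5}$;

(b) $h_d(y)\in\mathcal L_d(k_X,x)$ for at least half of the $d$.

For each $x$ satisfying (a), apply Lemma 6 with $r=R_X+7$. Summing over $x$ and using (4) gives
$$
|G_X(k_X)|\le\gamma_X:=8Dn^2\,2^{L+R_X-e_X(R_X+7)}.\tag{5}
$$

We now show that $z$ usually lies in this set. By (4),
$$
\mathbb E\big[\ell(k_X,x)\,\mathbf 1_{E_X}\big]\le2^{1-n}\cdot2^{n+R_X}=2^{R_X+1}.
$$
By Markov's inequality, (a) fails with probability at most $4\sqrt\epsilon+1/16$.

If (b) fails for a transcript, then $f_X$ errs on that transcript for more than a quarter of the $2D$ branches. By Lemma 14, (b) fails with probability at most $4(\epsilon+\sqrt\epsilon)$. Altogether,
$$
\Pr[z\notin G_X(k_X)]\le8\sqrt\epsilon+4\epsilon+1/16.
$$

Define $G_Y(k_Y)$ and $\gamma_Y$ symmetrically, using $f_Y$, the branches $s\le D$ and the digests $g_d$. The same bounds hold for them.

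**The two coins are independent.** Let $\mathcal G$ be the event that $E$ holds and $z\in G_X(k_X)\cap G_Y(k_Y)$. Since $\epsilon\le10^{-3}$,
$$
\Pr[\mathcal G]\ge1-18\sqrt\epsilon-8\epsilon-\tfrac18\ge\tfrac14+\epsilon.
$$
Let $\nu(z)$ be the probability that $\mathcal G$ holds and the outcome is $z$. Then $\nu(z)\le\pi(z)$, so part 1 of Lemma 14 gives
$$
\sum_z\min\{\nu(z),2^{-2L}\}\ge\Pr[\mathcal G]-\epsilon\ge\tfrac14.\tag{6}
$$

For fixed $z$, let $a_X(z)$ be the probability over $k_X$ that $z\in G_X(k_X)$, and define $a_Y(z)$ likewise. By (5), $\sum_za_X(z)\le\gamma_X$ and $\sum_za_Y(z)\le\gamma_Y$. The definition of $E$ and the independence of the coins give
$$
\nu(z)\le2^{1-n}\sum_{k}\pi(k_X)\pi(k_Y)\,\mathbf 1[z\in G_X(k_X)]\,\mathbf 1[z\in G_Y(k_Y)]=2^{1-n}a_X(z)a_Y(z).
$$
Bound the minimum in (6) by the geometric mean and apply Cauchy–Schwarz:
$$
\tfrac14\le2^{-L}\,2^{(1-n)/2}\sum_z\sqrt{a_X(z)a_Y(z)}\le2^{-L}\,2^{(1-n)/2}\sqrt{\gamma_X\gamma_Y}.
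$$
Squaring and substituting (5) gives
$$
R_X+R_Y\ge n+e_X(R_X+7)+e_Y(R_Y+7)-5-2\log(8Dn^2).
$$
Finally, $8Dn^2\le2^{12}L^5$. ∎

### 4.2 A Matching Protocol

**Proposition 16.** *Let $(r_X,r_Y)\in\mathcal A$, $0<\epsilon<1$ and $\delta:=\lceil2\log(5/\epsilon)\rceil$. There is an agnostic protocol with error $\epsilon$ and rates $r_X+2\delta+\lceil\log N\rceil$ and $r_Y+2\delta+\lceil\log N\rceil$. Each coin has at most $2L$ bits.*

*Proof.* Write $\bar e_X:=e_X(r_X)$ and $\bar e_Y:=e_Y(r_Y)$.

**Code construction.** Let $p$ be the distribution under which $z$ and $s$ are independent and uniform, and $v=v_s(z)$. Put $j:=\max\{n-r_X,0\}$. Let $W_X$ consist of $x$ and the first $j+\bar e_X$ bits of $y$. The first $j$ output bits of every $h_d$ are determined by this prefix.

By Lemma 12, $W_X$ is uniform on its support given $(s,v)$. The support has size $2^{L-n+j+\bar e_X}$ if $s\le D$, and size $2^{L+\bar e_X}$ if $s>D$. In both cases,
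$$
2^{L+\bar e_X-r_X}\le|\operatorname{supp}(W_X\mid s,v)|\le2^{L+\bar e_X}.\tag{7}
$$

Put $C_X:=\max\{0,L+\bar e_X-r_X-\delta\}$. Choose independent uniformly random functions $\kappa_X$ and $\mu_X$ of $W_X$, with $C_X$ and $r_X+2\delta$ output bits respectively. Define $W_Y,C_Y,\kappa_Y,\mu_Y$ symmetrically. Extend $p$ by setting $k:=(\kappa_X(W_X),\kappa_Y(W_Y))$.

We need two properties of this code. The first is that $k$ is nearly uniform and independent of $(s,v)$. Let
$$
\chi:=2^{C_X+C_Y}\sum_{s,v}p(s,v)\sum_kp(k|s,v)^2-1.
$$
Let $z$ and $z'$ be independent samples given $(s,v)$. They agree in both $W_X$ and $W_Y$ only if $z=z'$, which has probability $2^{n-2L}$. Averaging over the random functions gives
$$
\begin{aligned}
\mathbb E\chi={}&(2^{C_X}-1)\Pr[W_X=W_X']+(2^{C_Y}-1)\Pr[W_Y=W_Y']\\
&+(2^{C_X}-1)(2^{C_Y}-1)\,2^{n-2L}.
\end{aligned}
$$
By (7), each of the first two terms is at most $2^{-\delta}$. The third vanishes unless $C_X$ and $C_Y$ are both positive. In that case $(r_X,r_Y)\in\mathcal A$ gives $C_X+C_Y\le2L-n-2\delta$. Hence $\mathbb E\chi\le3\cdot2^{-\delta}$.

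The second property is decodability. Given $(s,v)$ and the values of $\kappa_X$ and $\mu_X$, take the first matching element of $\operatorname{supp}(W_X\mid s,v)$ and output its $x$ part. If nothing matches, output a fixed string. Let $\eta_X$ be the error probability of this rule under $p$. By (7) and a union bound,
$$
\mathbb E\eta_X\le2^{L+\bar e_X-C_X-r_X-2\delta}\le2^{-\delta}.
$$
The same holds for $\eta_Y$. Fix functions for which $\chi+\eta_X+\eta_Y\le5\cdot2^{-\delta}$.

**Alice's encoding.** The two coins are uniform strings of $C_X$ and $C_Y$ bits. Given their values $k$, Alice applies
$$
|s,v\rangle\mapsto|s\rangle\sum_z\sqrt{p(z|k,s,v)}\,|z\rangle.
$$
If $p(k,s,v)=0$, she uses $p(z|s,v)$ instead. This map is an isometry, because for fixed $s$ the distributions belonging to different $v$ have disjoint supports.

Compare the resulting state with an ideal one, in which the coins have distribution $p(k)$ and the state given $k$ is
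$$
\sum_{s,v,z}\sqrt{p(s,v,z|k)}\,|s\rangle|z\rangle|s,v\rangle^B|s,v\rangle^R
=\sum_z\sqrt{\frac{p(z|k)}N}\sum_s|s\rangle|z\rangle|s,v_s(z)\rangle^B|s,v_s(z)\rangle^R.
$$
The equality holds because $s$ is independent of $(z,k)$ under $p$. The fidelity between the real and ideal states, coins included, is
$$
\sum_{k,s,v}\sqrt{2^{-C_X-C_Y}\,p(s,v)\,p(k,s,v)}\ge(1+\chi)^{-1/2},
$$
by Jensen's inequality for $a\mapsto a^{-1/2}$. By Fact 9, the two states are within distance $\sqrt\chi$. We analyse the rest of the protocol on the ideal state.

Alice measures $z$. She measures her $s$ register in the Fourier basis $\{N^{-1/2}\sum_s\omega^{s\theta}|s\rangle\}_\theta$. She then picks $\alpha$ uniformly and sets $\beta=\theta-\alpha$. Now $(z,\alpha,\beta)$ is uniform, the coins equal $(\kappa_X(W_X),\kappa_Y(W_Y))$, and $BR$ is in the state (3).

She sends $(\mu_X(W_X),\alpha)$ on the first link and $(\mu_Y(W_Y),\beta)$ on the second.

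**Bob's decoding.** For fixed data on the first link, the decoding rule is a function of $(s,v)$. Bob performs the projective measurement of $B$ onto the level sets of this function, and outputs the result together with $\alpha$. He treats the second link in the same way. The two measurements commute.

Whichever links work, all his results are correct with probability at least $1-\eta$, where $\eta:=\eta_X+\eta_Y$. By Fact 10, the final state is then within distance $\sqrt\eta+\eta/2\le2\sqrt\eta$ of the target. The total error is at most
$$
\sqrt\chi+2\sqrt\eta\le\sqrt{5(\chi+\eta)}\le5\cdot2^{-\delta/2}\le\epsilon.\qquad∎
$$

### 4.3 The Point to Point Problems

**Proposition 17.** *Over a single link, $X$ alone or $Y$ alone can be compressed exactly with no communication. The pair can be compressed with error $\epsilon$ using $2\delta+2\lceil\log N\rceil$ bits, where $\delta$ is as in Proposition 16.*

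*Proof.* Averaging (3) over $\beta$ removes all terms between different branches, so $\sigma^{XBR}$ is diagonal. Let the coin hold, for every $(s,v)$, a sample of $X$ from its conditional distribution given $(s,v)$. Alice and Bob both measure $(s,v)$ and output the corresponding sample. This produces the target exactly. The same works for $Y$.

For the pair, run the protocol of Proposition 16 with $W_X:=z$ and no second coin or decoder. Take $C_X:=\max\{0,2L-n-\delta\}$, and let $\mu_X$ have $2\delta$ output bits. Alice sends $(\mu_X(z),\alpha,\beta)$, and Bob decodes all of $z$. Given $(s,v)$, the variable $W_X$ is uniform on $2^{2L-n}$ points. So $\mathbb E\chi\le2^{-\delta}$ and $\mathbb E\eta_X\le2^{-\delta}$, and the rest of the analysis is unchanged. ∎

In particular, if both decoders had access to one common coin, Alice could send this short message on both links. The lower bound is thus a consequence of the coins being separate.

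### 4.4 Proofs of Theorem 1 and Corollaries 2 and 3

*Proof of Theorem 1.* We have $\Delta\ge7$ and $2\Delta\ge10\log L+29$. Since the profiles are nonincreasing, Proposition 15 gives part 1. Also,
$$
2\delta+\lceil\log N\rceil\le4\log(1/\epsilon)+3\log L+23\le\Delta.
$$
So Propositions 16 and 17 give parts 2 and 3. ∎

*Proof of Corollary 2.* Put $m:=n/2$, and define
$$
u_X(a):=\min\{b:(a,b)\in\mathcal U\},\qquad u_Y(b):=\min\{a:(a,b)\in\mathcal U\}.
$$
Both functions are nonincreasing, are at most $m$, and vanish from $m$ onwards.

If $(a,b)\in\mathcal U$, then $b\ge u_X(a)$ and $a\ge u_Y(b)$. If $(a,b)\notin\mathcal U$, then $b<u_X(a)$ and $a<u_Y(b)$. Therefore
$$
(a,b)\in\mathcal U\iff a+b\ge u_X(a)+u_Y(b).\tag{8}
$$

Set $e_X(r):=u_X(r-m)$ for $r\ge m$ and $e_X(r):=L-n$ for $r<m$. Define $e_Y$ from $u_Y$ in the same way. These are profiles, because $L-n\ge m$.

For $(r_X,r_Y)=(m+a,m+b)$ with $a,b\ge0$, the inequality defining $\mathcal A$ is exactly the one in (8). If $r_X<m$ or $r_Y<m$, then membership in $\mathcal A$ forces $r_X+r_Y\ge L$. ∎

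*Proof of Corollary 3.* Put $m:=n/2$. Apply Corollary 2 so that $(m,m)+\mathcal U$ is the upward closure of the $J+1$ collinear points
$$
P_i:=(m+im/J,\ 2m-im/J),\qquad0\le i\le J.
$$
Suppose that a union of $J$ convex sets approximates $\mathcal R^\epsilon$ within $c$. By part 2 of Theorem 1, the union contains every point $P_i+(\Delta+c)(1,1)$.

Two of these points lie in the same convex set. That set therefore contains $M+(\Delta+c)(1,1)$, where $M$ is the midpoint of some $P_i$ and $P_{i+1}$. The point $M$ is integral because $2J$ divides $m$. Hence $M+(\Delta+2c)(1,1)\in\mathcal R^\epsilon$, and part 1 of Theorem 1 gives
$$M+(2\Delta+2c)(1,1)\in\mathcal A.$$

If $2\Delta+2c<m/(2J)$, this point has coordinate sum less than $4m=L$ and dominates none of $P_0,\dots,P_J$. That contradicts Corollary 2. So $c\ge m/(4J)-\Delta=n/(8J)-\Delta$. ∎

## 5 Asymptotic IID Analysis

The region (1) is built from the relative entropies of five pairs of states:
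$$
(\sigma^{XB},\sigma^X\otimes\sigma^B),\qquad(\sigma^{XBR},\sigma^X\otimes\sigma^{BR}),
$$
the same two pairs with $Y$ in place of $X$, and
$$(\sigma^{XYBR},\ \sigma^X\otimes\sigma^Y\otimes\sigma^{BR}).$$
When the two states in each pair commute, the *information spectra* of the instance are the distributions of the five log likelihood ratios, each taken under the first state of its pair.

**Proposition 18.** *For every instance of Theorem 1, each of the five pairs commutes. Each of the first four log likelihood ratios equals $0$ or $n$, with probability $1/2$ each. The fifth equals $n+\log N$ with certainty.*

*Proof.* The outcomes $X$ and $Y$ are independent and uniform. The state $\sigma^{BR}$ is maximally mixed on the span of the $N2^n$ vectors $|s,v\rangle|s,v\rangle$. This span contains each pure state (3), which proves the statement about the fifth pair.

Given $X=(x,\alpha)$, the state of $BR$ is diagonal. For $s\le D$, it has weight $1/N$ on $(s,g_s(x))$. For $s>D$, Lemma 12 shows that it has weight $1/(N2^n)$ on every $(s,v)$. So the log likelihood ratio is $n$ on half of the branches and $0$ on the other half. Tracing out $R$ does not change this, and the case of $Y$ is symmetric. ∎

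*Proof of Corollary 4.* By Proposition 18, the information spectra depend only on $n$ and $L$. Taking means gives
$$
I(X:BR)=I(X:B)=I(Y:BR)=I(Y:B)=n/2
$$
and $I(XY:BR)+I(X:Y)=n+\log N$. Substituting these values in (1) gives the stated iid region.

For the corner (2), smoothing can only decrease $I_{\max}$, and $I_H^\epsilon$ is nonnegative. Proposition 18 gives $I_{\max}(X:BR)=n$. Its proof also shows that the state of $BR$ given $X$ has eigenvalues at least $1/(N2^n)$ on a support that contains $\varphi_{z,\theta}$. Hence $I_{\max}(Y:XBR)\le n+\log N$.

For part 1, take $e_X(r)=e_Y(r)=L-n$ for all $r<n$. Suppose that $(R_X,R_Y)\in\mathcal R^\epsilon$ has a coordinate smaller than $n-\Delta$. Then part 1 of Theorem 1 gives $R_X+R_Y+2\Delta\ge L$.

For part 2, take $e_X=e_Y=0$ and apply part 2 of Theorem 1. ∎
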